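\documentclass[11pt]{article}
\usepackage{mathpazo,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=0.95in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate]{nosep,label=\textup{(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\menge}[2]{\big\{#1 \;\big|\; #2\big\}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cran}{\overline{\operatorname{ran}}\,}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\sri}{sri}
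\DeclareMathOperator{\icr}{icr}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\lspan}{span}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\ball}{ball}

\title{\textsf{Near convexity of the range of the Douglas--Rachford\\
displacement operator in Hilbert spaces}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The range of the Douglas--Rachford displacement operator consists of those
perturbations of a convex problem that admit a primal-dual solution. In
Euclidean spaces this range is nearly convex. In Hilbert spaces it is known to
be dense in an explicit convex set $C$ built from the data. We ask how much
convexity the range itself retains. We prove that $C$ guarantees near convexity
exactly when its strong relative interior is nonempty: every other $C$ arises
from a problem whose range contains no line segment. If the affine hull of $C$
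is closed, then a countable form of the line segment principle still holds, and
in the separable case the range has a dense subset that is stable under
rational convex combinations. Otherwise the range may be linearly independent,
even when the domains and ranges of both operators are closed linear subspaces.
\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 47H05, 47H09, 90C25; Secondary 49J52, 52A07.

\noindent{\bfseries Keywords:}
displacement map, Douglas--Rachford splitting operator, maximally monotone
operator, nearly convex set, strong relative interior, subdifferential operator.
}

\section{Introduction}

In this paper,
\begin{equation}
\boxed{\text{$X$ is a real Hilbert space, and $A$ and $B$ are maximally monotone operators on $X$.}}
\end{equation}
We write $J_A=(\Id+A)^{-1}$ and $R_A=2J_A-\Id$. The Douglas--Rachford operator
of the pair $(A,B)$ and its displacement operator are
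\begin{equation}
\boxed{T=T_{A,B}=\Id-J_A+J_BR_A\qquad\text{and}\qquad M=\Id-T=J_A-J_BR_A.}
\end{equation}
Both are firmly nonexpansive. With $D=\dom A-\dom B$ and $R=\ran A+\ran B$,
one has (see, e.g., \cite[Fact~4.3]{BHM})
\begin{equation}\label{e:range}
\ran M=\menge{a-b}{(a,a^*)\in\gra A,\ (b,b^*)\in\gra B,\ a-b=a^*+b^*}
\subseteq D\cap R.
\end{equation}
Thus $w\in\ran M$ means that the perturbed problem $w\in Ax+B(x-w)$ is solvable.

Let $\Gamma_0(X)$ be the set of proper lower semicontinuous convex functions on
$X$. For $f,g\in\Gamma_0(X)$ we set
\begin{equation}
\boxed{M_{f,g}=\Id-T_{\partial f,\partial g}\qquad\text{and}\qquad
C_{f,g}=(\dom f-\dom g)\cap(\dom f^*+\dom g^*).}
\end{equation}
A set is \emph{nearly convex} if it has a dense convex subset. When
$\dim X<+\infty$, a theorem of Minty \cite{Minty} shows that $\ran M$ is nearly
convex. In that setting Bauschke, Hare and Moursi \cite{BHM} proved that
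$\ran M$ and $D\cap R$ have the same closure and relative interior if $A$ and
$B$ are $3^*$ monotone.\footnote{$A$ is \emph{$3^*$ monotone} if
$\inf_{(x,x^*)\in\gra A}\scal{x-a}{x^*-a^*}>-\infty$ for all $a\in\dom A$ and
$a^*\in\ran A$. Subdifferential operators have this property \cite{BH}.}
Moursi \cite{Moursi} extended the statement about closures to all Hilbert
spaces:
\begin{equation}\label{e:closure}
\cran M=\overline{D\cap R}\ \text{ if $A$ and $B$ are $3^*$ monotone,}
\qquad\text{and}\qquad
\cran M_{f,g}=\overline{C_{f,g}}.
\end{equation}
She also commented that the calculus of nearly convex sets and relative
interiors has no useful replacement in infinite dimensions. This leads to the
question that we study:
\begin{quote}
\emph{How much of the convexity of $C_{f,g}$ does the range itself inherit,
before the closure is taken?}
\end{quote}

Earlier results concern closures, interiors and approximation. Rockafellar
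\cite{Rock69,Rock70} showed that the range of a maximally monotone operator on
$X$ is nearly convex if its convex hull has an interior point. He also showed
that it is always \emph{virtually convex}: compact subsets of its convex hull
can be mapped into it by continuous maps arbitrarily close to the identity.
B\`ui \cite{Bui} derived range formulae for $M$ from a lemma of Brezis and
Haraux \cite{BH}. In the negative direction, convex functions with few
subgradients go back to \cite{BR}, and nonconvex subdifferential domains in
$\RR^n$ are studied in \cite{MMW}.

To state the answer, let $C\subseteq X$ be convex. Its \emph{intrinsic core}
$\icr C$ is the set of $w\in C$ such that $\RR_{++}(C-w)$ is a linear subspace.
Its \emph{strong relative interior} $\sri C$ is the set of $w\in C$ such that
this cone is a closed linear subspace. Hence
\begin{equation}\label{e:sri}
\sri C=\varnothing\quad\Leftrightarrow\quad
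\icr C=\varnothing\ \text{ or }\ \aff C\text{ is not closed}.
\end{equation}
The \emph{line segment principle} reads
\begin{equation}\label{e:lsp}
(\forall z\in\sri C)(\forall s\in C)(\forall\alpha\in\left]0,1\right])
\qquad (1-\alpha)s+\alpha z\in\sri C.
\end{equation}
By a \emph{segment} we always mean one with distinct endpoints.

\medskip
\emph{Contribution.} Write $C=C_{f,g}$.
\begin{enumerate}
\item If $\sri C\neq\varnothing$, then a classical argument shows that the
range is nearly convex. We prove the converse for \emph{every} $C$: if
$\sri C=\varnothing$, then some pair with the same set $C$ has a range without
segments (Theorem~\ref{t:dichotomy}). In this precise sense, no weaker notion of
interior of $C$ can restore near convexity.
\item A substitute for the relative interior exists nevertheless when $\aff C$
is closed, as it is for the positive cones of $\ell^2$ and $L^2$. Given
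countably many pairs $(s,\alpha)$, there are densely many $z\in C$ for which all
the points $(1-\alpha)s+\alpha z$ lie in the range (Theorem~\ref{t:countable}).
Countability is essential (Example~\ref{ex:cone}), and so is closedness of the
affine hull (Example~\ref{ex:aff}).
\item Every separable infinite-dimensional closed convex set is the closure of
a \emph{linearly independent} range (Theorem~\ref{t:indep}). Such ranges occur
even when the domains and ranges of $A$ and $B$ are closed linear subspaces
(Theorem~\ref{t:subspaces}).
\end{enumerate}
For (iii) we adapt a device from the theory of norm-attaining functionals,
namely dense sequences with rapidly decreasing weights; see Read \cite{Read}
and Kadets, L\'opez, Mart\'{\i}n and Werner \cite{KLMW}. In that theory,
Mart\'{\i}n \cite{Martin} obtained a nonreflexive space whose norm-attaining
functionals contain only trivial segments.

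\medskip
\emph{Organization and notation.}
Section~\ref{s:2} contains the positive results, for general operators.
Section~\ref{s:3} turns to subdifferential operators and proves the dichotomy.
Linearly independent ranges are constructed in Section~\ref{s:4}. We write
$P_C$, $N_C$, $\iota_C$ and $\sigma_C$ for the projector, normal cone operator,
indicator function and support function of $C$, and $\ball(0;r)$ for the closed
ball. Other notation is as in \cite{BC}.

\section{Convex combinations in the range of $\Id-T$}\label{s:2}

We rely on two facts.

\begin{fact}\label{f:mono}
A continuous monotone operator $G$ from a Hilbert space to itself is maximally
monotone, and $G+\varepsilon\Id$ is surjective for every $\varepsilon>0$. The
graph of a maximally monotone operator is sequentially closed in the
weak$\times$strong and the strong$\times$weak topologies.
\end{fact}
\begin{proof}
See \cite[Chapters~20 and~21]{BC}.
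\end{proof}

\begin{fact}[Moursi]\label{f:key}
Suppose that $a,b,a^*,b^*\in X$ and $w=a-b=a^*+b^*$. Then, for every $x\in X$,
\begin{equation}\label{e:key}
\scal{x-(a+a^*)}{Mx-w}\ge\scal{J_Ax-a}{J_{A^{-1}}x-a^*}
+\scal{J_BR_Ax-b}{J_{B^{-1}}R_Ax-b^*}.
\end{equation}
\end{fact}
\begin{proof}
See \cite[Lemma~2.1]{Moursi}.
\end{proof}

We encode this information in a function of the type used by Simons
\cite{Simons}:
\begin{equation}
\kappa\colon X\to[0,+\infty]\colon w\mapsto
\sup_{x\in X}\frac{\scal{x}{w-Mx}}{1+\norm{Mx}}.
\end{equation}
It is convex and weakly lower semicontinuous, being a supremum of continuous
affine functions.

\begin{lemma}\label{l:kappa}
The function $\kappa$ has the following properties:
\begin{enumerate}
\item $(\forall x\in X)$ $\kappa(Mx)\le\norm{x}(1+\norm{Mx})$.
\item If $A$ and $B$ are $3^*$ monotone, then $D\cap R\subseteq\dom\kappa$.
\item If $(A,B)=(\partial f,\partial g)$, then $C_{f,g}\subseteq\dom\kappa$.
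\end{enumerate}
\end{lemma}
\begin{proof}
(i): For $y\in X$, monotonicity gives
$\scal{y}{Mx-My}\le\scal{x}{Mx-My}\le\norm{x}(1+\norm{Mx})(1+\norm{My})$.

(ii)\&(iii): Write $w=a-b=a^*+b^*$ according to the definition of $D\cap R$,
respectively of $C_{f,g}$. The right side of \eqref{e:key} is bounded below by
a constant $-\gamma$. In (ii) this is $3^*$ monotonicity. In (iii) the
Fenchel--Young inequality gives
$\scal{p-a}{p^*-a^*}\ge\scal{a}{a^*}-f(a)-f^*(a^*)$ for $p^*\in\partial f(p)$,
and likewise for $g$. Hence
$\scal{x}{w-Mx}\le\gamma+\norm{a+a^*}(\norm{w}+\norm{Mx})$ for every $x$.
\end{proof}

For the rest of this section,
\begin{equation}\label{e:C}
\boxed{\text{$C$ is a convex set such that }\ \ran M\subseteq C\subseteq\dom\kappa.}
\end{equation}
By Lemma~\ref{l:kappa} and \eqref{e:range}, we may always take
$C=\conv\ran M$. We may take $C=\conv(D\cap R)$ for $3^*$ monotone operators,
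and $C=C_{f,g}$ for subdifferential operators. The next result is the argument
of Brezis and Haraux \cite{BH}, carried out in a subspace.

\begin{proposition}\label{p:sri}
We have $\sri C\subseteq\ran M$. If $\sri C\neq\varnothing$, then $\ran M$ is
nearly convex.
\end{proposition}
\begin{proof}
Let $w\in\sri C$ and set $Y=\RR_{++}(C-w)$. The operator $x\mapsto Mx-w$ maps
the Hilbert space $Y$ into itself. By Fact~\ref{f:mono}, for $n\ge1$ there is
$x_n\in Y$ with $Mx_n+x_n/n=w$. For every $c\in C$,
\[
\scal{x_n}{c-w}+\tfrac1n\norm{x_n}^2=\scal{x_n}{c-Mx_n}
\le\kappa(c)\big(1+\norm{w}+\tfrac1n\norm{x_n}\big).
\]
The choice $c=w$ shows that $(x_n/\sqrt n)_{n\ge1}$ is bounded, so $Mx_n\to w$.
Varying $c$ then gives $\sup_n\scal{x_n}{y}<+\infty$ for all $y\in Y$. By the
uniform boundedness principle, $(x_n)_{n\ge1}$ has a weakly convergent
subsequence. Its limit $x$ satisfies $Mx=w$ by Fact~\ref{f:mono}. Finally, a
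nonempty $\sri C$ is convex and dense in $C$ by \eqref{e:lsp}.
\end{proof}

When $\sri C=\varnothing$, the above proof bounds $x_n$ from one side only. To
obtain the missing bound, we solve for many points at once and prescribe a
weighted sum of their preimages. The upper bounds on all the other terms then
bound each term from below.

\begin{theorem}[a countable line segment principle]\label{t:countable}
Suppose that $\aff C$ is closed. Let $(s_k,\alpha_k)_{k\ge1}$ be a sequence in
$C\times\left]0,1\right]$, let $c\in C$, and let
$\varepsilon\in\left]0,1\right]$. Then there exists $z\in\ran M$ such that
$\norm{z-c}\le\varepsilon$ and
\begin{equation}
(\forall k\ge1)\qquad(1-\alpha_k)s_k+\alpha_kz\in\ran M.
\end{equation}
\end{theorem}
\begin{proof}
By adding a term to the sequence, we may assume that $\alpha_1=1$. The subspace
$Y=\lspan(C-C)$ is closed. Set $L_kw=(1-\alpha_k)s_k+\alpha_kw$. Choose
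$\theta_k\in\left]0,1\right]$ so small that the numbers
$\eta_k=3\sqrt{\theta_k}\,(1+\norm{L_kc})$ satisfy
$\sum_k\eta_k(1+\kappa(s_k)+\kappa(c))\le1$. For $w\in\dom\kappa$, set
$\rho_k(w)=\eta_k(\kappa(s_k)+\kappa(w))\geq 0$. Then
\begin{equation}\label{e:rho}
\textstyle\sum_k\rho_k(w)<+\infty\qquad\text{and}\qquad\sum_k\rho_k(c)\le1.
\end{equation}

\textsc{Step 1:} \emph{A finite system.}
Let $n\ge1$ and equip $Y^n$ with the inner product
$\sum_{k\le n}\theta_k\scal{x_k}{y_k}$. The operator
\[
(x_k)_{k\le n}\mapsto
\Big(Mx_k-L_kc+\varepsilon^2\alpha_k\sum_{j\le n}\theta_j\alpha_jx_j\Big)_{k\le n}
\]
maps $Y^n$ continuously into itself. It is monotone, because $M$ is monotone
and the last summand has the quadratic form
$\varepsilon^2\norm{\sum_j\theta_j\alpha_jx_j}^2$. Fact~\ref{f:mono} therefore
yields $x_{1,n},\dots,x_{n,n}\in Y$ such that
\begin{equation}\label{e:system}
Mx_{k,n}+\tfrac1nx_{k,n}=L_kz_n\quad(k\le n),\qquad\text{where}\quad
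z_n=c-\varepsilon^2\sum_{j\le n}\theta_j\alpha_jx_{j,n}.
\end{equation}
Let $w\in\dom\kappa$. From \eqref{e:system} and the convexity of $\kappa$ we get
\begin{equation}\label{e:one}
\alpha_k\scal{x_{k,n}}{w-z_n}+\tfrac1n\norm{x_{k,n}}^2
=\scal{x_{k,n}}{L_kw-Mx_{k,n}}
\le(\kappa(s_k)+\kappa(w))(1+\norm{Mx_{k,n}})
\end{equation}
and
\begin{equation}\label{e:sum}
\sum_{k\le n}\theta_k\alpha_k\scal{x_{k,n}}{w-z_n}
=\varepsilon^{-2}\scal{c-z_n}{w-z_n}.
\end{equation}

\textsc{Step 2:} \emph{Upper bounds.}
Define $E_n\ge0$ by
$E_n^2=\varepsilon^{-2}\norm{z_n-c}^2+\frac1n\sum_{k\le n}\theta_k\norm{x_{k,n}}^2$.
By \eqref{e:system}, $\norm{Mx_{k,n}}\le\norm{L_kc}+E_n+E_n/\sqrt{\theta_k}$.
Hence
\begin{equation}\label{e:eta}
\theta_k(1+\norm{Mx_{k,n}})\le\eta_k(1+2E_n)/3.
\end{equation}
Take $w=c$ in \eqref{e:one}, multiply by $\theta_k$ and sum over $k\le n$. In
view of \eqref{e:sum}, \eqref{e:eta} and \eqref{e:rho}, we obtain
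$E_n^2\le(1+2E_n)/3$, that is, $E_n\le1$. Thus $\norm{z_n-c}\le\varepsilon$,
and \eqref{e:one} and \eqref{e:eta} give
\begin{equation}\label{e:upper}
(\forall w\in\dom\kappa)(\forall k\le n)\qquad
\theta_k\alpha_k\scal{x_{k,n}}{w-z_n}\le\rho_k(w).
\end{equation}

\textsc{Step 3:} \emph{Lower bounds.}
Fix $k$ and $w\in C$. By \eqref{e:sum} and \eqref{e:upper},
\[
\theta_k\alpha_k\scal{x_{k,n}}{w-z_n}
\ge\varepsilon^{-2}\scal{c-z_n}{w-z_n}-\textstyle\sum_j\rho_j(w).
\]
So $(\scal{x_{k,n}}{w-z_n})_{n\ge k}$ is bounded. Taking differences, we see
that $(\scal{x_{k,n}}{y})_{n\ge k}$ is bounded for every $y\in C-C$, hence for
every $y\in Y$. Since $Y$ is complete, $(x_{k,n})_{n\ge k}$ is bounded.

\textsc{Step 4:} \emph{The limit.}
Along a diagonal subsequence, $z_n\rightharpoonup z$ and
$x_{k,n}\rightharpoonup x_k$ for every $k$. By \eqref{e:system},
$Mx_{k,n}\rightharpoonup L_kz$. Since $L_1z=z$, Lemma~\ref{l:kappa}(i) shows
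that $\kappa(z)\le\liminf_n\kappa(Mx_{1,n})<+\infty$. Next, the monotonicity of
$M$ gives
\[
\scal{x_{k,n}}{L_kz-Mx_{k,n}}
\le\scal{x_{k,n}-x_k}{L_kz-Mx_k}+\scal{x_k}{L_kz-Mx_{k,n}}\to0.
\]
By the identity in \eqref{e:one}, $\limsup_n\scal{x_{k,n}}{z-z_n}\le0$. Now take
$w=z$ in \eqref{e:sum}. Using the last estimate for $k\le m$ and
\eqref{e:upper} for $k>m$, we find
\[
\varepsilon^{-2}\limsup_n\norm{z-z_n}^2
=\varepsilon^{-2}\limsup_n\scal{c-z_n}{z-z_n}\le\sum_{k>m}\rho_k(z).
\]
Letting $m\to\infty$ shows that $z_n\to z$ strongly. Hence $Mx_{k,n}\to L_kz$
strongly, and Fact~\ref{f:mono} yields $Mx_k=L_kz$ for every $k$. In particular,
$z=Mx_1$.
\end{proof}

We call a set \emph{$\QQ$-convex} if it is stable under convex combinations
with rational coefficients.

\begin{corollary}\label{c:Q}
If $C$ is separable and $\aff C$ is closed, then $\ran M$ contains a
$\QQ$-convex set that is dense in $C$.
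\end{corollary}
\begin{proof}
Let $S$ be a countable dense $\QQ$-convex subset of $C$.
Theorem~\ref{t:countable} provides $z$ such that $\ran M$ contains
$\menge{(1-\alpha)s+\alpha z}{s\in S,\ \alpha\in\QQ\cap\left]0,1\right]}$. This
set is $\QQ$-convex and its closure contains $S$.
\end{proof}

\begin{remark}
Since $T_{A,B}=\Id-T_{A,B^{-1}}$, these results transfer to $\ran T$. Since
$\Id-T_{A,0}=J_{A^{-1}}$ has range $\ran A$, they also apply to the range, and
by inversion to the domain, of every maximally monotone operator on $X$.
\end{remark}

\section{The set $C_{f,g}$ and near convexity}\label{s:3}

We first identify the sets $C_{f,g}$ as the domains of the functions in
$\Gamma_0(X)$.

\begin{lemma}\label{l:reduce}
Let $f,g,\varphi\in\Gamma_0(X)$.
\begin{enumerate}
\item We have $C_{\varphi^*,0}=\dom\varphi$ and
$\ran M_{\varphi^*,0}=\dom\partial\varphi$.
\item For every $c\in C_{f,g}$ there exists $\omega\in\Gamma_0(X)$ such that
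$\dom\omega=C_{f,g}-c$, $\omega(0)=1$ and $\omega\ge1+\norm{\cdot}^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): The zero function has domain $X$ and conjugate $\iota_{\{0\}}$, and
$M_{\varphi^*,0}=\Id-\Prox_{\varphi^*}=\Prox_\varphi$.

(ii): The infimal convolutions $(f+\norm{\cdot}^2)\mathbin{\square}g(-\,\cdot)$
and $(f^*+\norm{\cdot}^2)\mathbin{\square}g^*$ belong to $\Gamma_0(X)$, because
in each the first function is supercoercive (see
\cite[Proposition~12.14]{BC}). Their sum $\psi$ has domain $C_{f,g}$. Set
$\omega=1+\max\{\psi(\cdot+c)-\psi(c),\norm{\cdot}^2\}$.
\end{proof}

Our task is thus to construct functions with a prescribed domain and few
subgradients. This task is invariant under translation, so in the next four
statements we assume that
\begin{equation}\label{e:omega}
\boxed{\omega\in\Gamma_0(X),\quad\omega(0)=1,\quad\omega\ge1+\norm{\cdot}^2,\quad
C=\dom\omega,\quad K=\{\omega\le2\}.}
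\end{equation}
The set $K$ is weakly compact and convex, and $0\in K$. Convexity gives
$y/\omega(y)\in K$ for $y\in C$. Hence
\begin{equation}\label{e:K}
(\forall r>0)\quad\{\omega\le r\}\subseteq rK,\qquad\text{and}\qquad
\aff C=\lspan C=\RR_+(K-K).
\end{equation}
The two alternatives in \eqref{e:sri} require different constructions.

\begin{proposition}\label{p:icr}
Suppose that $\icr C=\varnothing$. Then there exists $\varphi\in\Gamma_0(X)$
such that $\dom\varphi=C$ and $\dom\partial\varphi$ is covered by countably many
spheres. In particular, $\dom\partial\varphi$ meets every line in an at most
countable set.
\end{proposition}
\begin{proof}
\textsc{Step 1:} Let $n\ge1$ and $y\in C$. We claim that there are $z\in C$ and
a continuous affine function $\ell$ such that
\begin{equation}\label{e:ell}
\ell\le\omega,\qquad\ell(y)\ge-\tfrac12,\qquad\ell(z)\le-4^n\omega(z).
\end{equation}
The convex cone $\RR_{++}(C-y)$ is not symmetric. So there is $z\in C$ such
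that $y+s(y-z)\notin C$ for all $s>0$. Set $s=1/(2\cdot4^n\omega(z))$ and
$p=y+s(y-z)$. Since $\omega(p)=+\infty$, there is a continuous affine function
$\ell_0\le\omega$ with $\ell_0(p)\ge(1+s)\omega(y)+\frac12$. Set $\ell=\ell_0$
if $\ell_0(y)\ge-\frac12$, and $\ell=\ell_0/(2|\ell_0(y)|)$ otherwise. In both
cases $\ell\le\omega$, $\ell(y)\ge-\frac12$, and
$s\ell(z)=(1+s)\ell(y)-\ell(p)\le-\frac12$. This proves \eqref{e:ell}.

\textsc{Step 2:} Fix $n$. For $\ell$ as in \eqref{e:ell}, the set
$\{\ell+\omega\le0\}$ is a weakly compact subset of $C$ that misses $y$. As $y$
runs through $C$, these sets have empty intersection, and hence so do finitely
many of them. We obtain pairs $(\ell_{n,j},z_{n,j})_{1\le j\le m_n}$ with
\[
-\omega\le\max_j\ell_{n,j}\le\omega\qquad\text{and}\qquad
\ell_{n,j}(z_{n,j})\le-4^n\omega(z_{n,j}).
\]
Give these affine functions distinct curvatures by setting
\begin{equation}
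q_{n,j}=\ell_{n,j}+\tfrac1j\norm{\cdot}^2,\qquad\psi_n=\max_jq_{n,j},\qquad
\varphi=\sum_{n\ge1}2^{-n}(\psi_n+2\omega).
\end{equation}
Then $-\omega\le\psi_n\le2\omega$. The summands are thus nonnegative, convex and
lower semicontinuous, and $\omega\le\varphi\le4\omega$. Hence
$\varphi\in\Gamma_0(X)$ and $\dom\varphi=C$.

\textsc{Step 3:} Let $x\in\partial\varphi(y)$. Suppose that $n$ is such that the
maximum defining $\psi_n(y)$ is attained at only one index $j$, and write
$z=z_{n,j}$. The function
$\chi=2^{1-n}\omega+\sum_{m\neq n}2^{-m}(\psi_m+2\omega)$ is convex and
$0\le\chi\le4\omega$. Near $y$, the function $\varphi$ coincides with the convex
function $\chi+2^{-n}q_{n,j}$, so $x$ is a subgradient of the latter at $y$.
Using $\norm{\cdot}\le\omega$, we get
\begin{align*}
-\norm{x}\big(\omega(z)+\omega(y)\big)\le\scal{x}{z-y}
&\le\chi(z)-\chi(y)+2^{-n}\big(q_{n,j}(z)-\psi_n(y)\big)\\
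&\le(5-2^n)\omega(z)+\omega(y).
\end{align*}
Since $\omega(z)\ge1$, this yields $2^n\le5+\omega(y)+\norm{x}(1+\omega(y))$.
Therefore, for all large $n$, the point $y$ lies in one of the sets
$\{q_{n,i}=q_{n,j}\}$ with $i\neq j$. Each of these countably many sets is a
sphere, a singleton or empty.
\end{proof}

For the second alternative we need two lemmas. The linear functionals in them
are defined on $\lspan C$ and are not assumed to be continuous.

\begin{lemma}\label{l:u}
Suppose that $W=\lspan C$ is not closed. Then there is an unbounded linear
functional $u\colon W\to\RR$ whose restriction to $r(K-K)$ is continuous for
every $r>0$.
\end{lemma}
\begin{proof}
The function $\sigma_{K-K}$ is a continuous norm on $\overline W$. If it were
complete, it would be equivalent to $\norm{\cdot}$ by the open mapping theorem.
The closed convex set $K-K$ would then contain a ball of $\overline W$, and $W$
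would be closed. So $\overline W$ contains a sequence $(x_n)_{n\ge1}$ that is
Cauchy but not convergent for $\sigma_{K-K}$. The functionals
$\scal{x_n}{\cdot}$ converge uniformly on each $r(K-K)$ to a linear functional
$u$ on $W$. If $u$ were bounded, then $u=\scal{x}{\cdot}$ for some
$x\in\overline W$ and $\sigma_{K-K}(x_n-x)\to0$, a contradiction.
\end{proof}

The next lemma removes the kinks of $\omega$ in countably many directions
without changing its domain.

\begin{lemma}\label{l:smooth}
Let $(c_n)_{n\ge1}$ be a sequence in $K$. There exists
$\widetilde\omega\in\Gamma_0(X)$ with $\omega-2\le\widetilde\omega\le\omega$ and
the following property. If $\xi_+$ and $\xi_-$ are linear functionals on
$\lspan C$ such that $\widetilde\omega-\xi_+$ and $\widetilde\omega-\xi_-$ have
a common minimizer over $C$, then $\xi_+(c_n-c_m)=\xi_-(c_n-c_m)$ for all $n,m$.
\end{lemma}
\begin{proof}
Let $Q=\prod_{n\ge1}[0,2^{-n-1}]$, with the product topology, and let
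$b_n(\tau)=-\sqrt{\tau(2^{-n-1}-\tau)}$. For $t\in Q$ set
\[
\textstyle\lambda(t)=1-\sum_nt_n\in[\frac12,1],\qquad
c(t)=\sum_nt_nc_n\in(1-\lambda(t))K,\qquad
b(t)=\sum_nb_n(t_n)\in[-\frac14,0].
\]
These maps are continuous, $\lambda$ and $c$ are affine, and $b$ is convex.
Define
\begin{equation}\label{e:tilde}
\widetilde\omega(y)=\min_{t\in Q}\Big[\lambda(t)\,
\omega\Big(\frac{y-c(t)}{\lambda(t)}\Big)+b(t)\Big].
\end{equation}
The bracket is jointly convex and lower semicontinuous in $(y,t)$, and $Q$ is
compact. So the minimum is attained, and $\widetilde\omega$ is convex and lower
semicontinuous. The choice $t=0$ gives $\widetilde\omega\le\omega$. If
$y=\lambda(t)y'+c(t)$, then
$\omega(y)\le\lambda(t)\omega(y')+2(1-\lambda(t))\le\lambda(t)\omega(y')+1$.
Hence $\widetilde\omega\ge\omega-2$.

Let $y\in C$. Fix a minimizer $t$ in \eqref{e:tilde} and set
$y'=(y-c(t))/\lambda(t)\in C$. For $r\in Q$, the point
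$y_r=\lambda(r)y'+c(r)\in C$ satisfies
$\widetilde\omega(y_r)\le\lambda(r)\omega(y')+b(r)$, with equality at $r=t$. If
$y$ minimizes $\widetilde\omega-\xi$ over $C$, it follows that $t$ minimizes
$r\mapsto\lambda(r)\omega(y')+b(r)-\xi(y_r)$. Varying only the $n$th coordinate,
we see that $t_n$ minimizes
\[
\tau\mapsto b_n(\tau)-\tau\big(\xi(c_n)-\xi(y')+\omega(y')\big)
\quad\text{over }[0,2^{-n-1}].
\]
Since $b_n$ has infinite slope at both endpoints, $t_n$ is an interior point and
$b_n'(t_n)=\xi(c_n)-\xi(y')+\omega(y')$. Thus
$\xi(c_n-c_m)=b_n'(t_n)-b_m'(t_m)$, which does not depend on $\xi$.
\end{proof}

\begin{proposition}\label{p:aff}
Suppose that $\aff C$ is not closed. Then there exists $\varphi\in\Gamma_0(X)$
such that $\dom\varphi=C$ and $\dom\partial\varphi$ contains no segment.
\end{proposition}
\begin{proof}
Take $u$ from Lemma~\ref{l:u}. Since $u$ is unbounded, \eqref{e:K} provides a
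sequence $(c_n)_{n\ge1}$ in $K$ with
\begin{equation}\label{e:unbdd}
(\forall n\ge1)\qquad|u(c_{2n}-c_{2n-1})|>n\norm{c_{2n}-c_{2n-1}}.
\end{equation}
Take $\widetilde\omega$ from Lemma~\ref{l:smooth}. Let $(r_j)_{j\ge1}$ enumerate
$\QQ$ and set $\vartheta(s)=\sum_j2^{-j}(1+|r_j|)^{-1}\max\{s-r_j,0\}$. This
function on $\RR$ is finite, nonnegative, increasing and convex, and it is
differentiable exactly at the irrationals. Set $q=u+\norm{\cdot}^2$ and
\begin{equation}
\varphi=\widetilde\omega+\vartheta\circ q\ \text{ on }C,\qquad
\varphi=+\infty\ \text{ elsewhere}.
\end{equation}
Then $\varphi$ is convex and $\varphi\ge\omega-2$. Each sublevel set of
$\varphi$ thus lies in a sublevel set of $\omega$. The latter is closed, and $q$
is continuous on it by \eqref{e:K}. Hence $\varphi\in\Gamma_0(X)$.

Suppose that $y_t=y_0+td\in\dom\partial\varphi$ for all $t\in[0,1]$, where
$d\neq0$. By Fact~\ref{f:mono}, the sets
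$\menge{t\in[0,1]}{\partial\varphi(y_t)\cap\ball(0;m)\neq\varnothing}$, $m\ge1$,
are closed. By Baire's theorem, there are $m$, a nonempty open interval $I$, and
subgradients $x_t\in\partial\varphi(y_t)$ with $\norm{x_t}\le m$ for $t\in I$.
The map $t\mapsto q(y_t)$ is a polynomial of degree two. After shrinking $I$, it
is strictly monotone on $I$. Choose $\bar t\in I$ such that $r=q(y_{\bar t})$ is
rational, and write $\bar y=y_{\bar t}$.

Let $z\in C$, and let $t\in I$ be such that $q(y_t)$ is irrational. Estimating
the directional derivative of $\varphi$ at $y_t$ in the direction $z-y_t$, we
obtain
\begin{equation}\label{e:dir}
\scal{x_t}{z-y_t}\le\widetilde\omega(z)-\widetilde\omega(y_t)
+\vartheta'(q(y_t))\big(u(z-y_t)+2\scal{y_t}{z-y_t}\big).
\end{equation}
Let $t\to\bar t$ along two sequences of such parameters, one with
$q(y_t)\downarrow r$ and one with $q(y_t)\uparrow r$. We may assume that $x_t$
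converges weakly along them, to $x_+$ and $x_-$ respectively. The factor
$\vartheta'(q(y_t))$ tends to the one-sided derivative $\vartheta'_\pm(r)$.
Moreover, $u(y_t)$ is affine in $t$ and $\widetilde\omega$ is lower
semicontinuous. So \eqref{e:dir} shows that $\bar y$ minimizes both
$\widetilde\omega-\xi_+$ and $\widetilde\omega-\xi_-$ over $C$, where
\[
\xi_\pm=\scal{x_\pm}{\cdot}-\vartheta'_\pm(r)\big(u+2\scal{\bar y}{\cdot}\big).
\]
Since $\delta=\vartheta'_+(r)-\vartheta'_-(r)>0$, Lemma~\ref{l:smooth} implies
that $u$ agrees with the bounded functional
$\scal{\delta^{-1}(x_+-x_-)-2\bar y}{\cdot}$ at every $c_{2n}-c_{2n-1}$. This
contradicts \eqref{e:unbdd}.
\end{proof}

\begin{theorem}[near convexity of the range]\label{t:dichotomy}
Let $f_0,g_0\in\Gamma_0(X)$ and suppose that $C=C_{f_0,g_0}$ is not a singleton.
The following are equivalent:
\begin{enumerate}
\item $\sri C\neq\varnothing$.
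\item $\ran M_{f,g}$ is nearly convex for all $f,g\in\Gamma_0(X)$ with
$C_{f,g}=C$.
\item $\ran M_{f,g}$ contains a segment for all $f,g\in\Gamma_0(X)$ with
$C_{f,g}=C$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii): Apply Proposition~\ref{p:sri}.

(ii)$\Rightarrow$(iii): By \eqref{e:closure}, a dense convex subset of
$\ran M_{f,g}$ is dense in $C$, so it has at least two points.

(iii)$\Rightarrow$(i): Suppose that $\sri C=\varnothing$. By
Lemma~\ref{l:reduce}(ii), a translate of $C$ is as in \eqref{e:omega}. In view of
\eqref{e:sri}, Proposition~\ref{p:icr} or Proposition~\ref{p:aff} applies to it.
Translating back, we get $\varphi\in\Gamma_0(X)$ with domain $C$ such that
$\dom\partial\varphi$ contains no segment. By Lemma~\ref{l:reduce}(i), the pair
$(\varphi^*,0)$ violates (iii).
\end{proof}

The following explicit instance shows that Theorem~\ref{t:countable} fails for
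uncountable families. It also shows that the quasi relative interior of
\cite{BL}, which here is the set of sequences with positive entries, cannot
replace $\sri C$ in Proposition~\ref{p:sri}.

\begin{example}\label{ex:cone}
Let $X=\ell^2$ and let $C$ be the cone of nonnegative sequences. Set
\begin{equation}
\varphi(y)=\sum_{n\ge1}2^{-n}\max_{1\le j\le16^n}
\Big(\frac{\norm{y}^2}{j}-4^ny_j\Big)\ \text{ for }y\in C,
\qquad\varphi=+\infty\ \text{ elsewhere},
\end{equation}
and $(f,g)=(\varphi^*,0)$. Then $C_{f,g}=C$. The set $\ran M_{f,g}$ contains a
$\QQ$-convex set dense in $C$, yet it meets every line in an at most countable
set.
\end{example}
\begin{proof}
For $y\in C$ we have $\min_{j\le16^n}y_j\le4^{-n}\norm{y}$, so each maximum lies
in $[-\norm{y},\norm{y}^2]$. Hence $\varphi$ is finite, convex and continuous on
$C$. Since $\aff C=X$, Lemma~\ref{l:reduce}(i) and Corollary~\ref{c:Q} give the
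first two claims. Let $x\in\partial\varphi(y)$ and suppose that the $n$th maximum
is attained only at $j$. The directional derivative of $\varphi$ at $y$ along
the $j$th unit vector is then at most $2\norm{y}-2^n$, so
$2^n\le\norm{x}+2\norm{y}$. Thus two indices tie for large $n$, and $y$ lies on
one of countably many spheres.
\end{proof}

Next, no nonclosed affine hull can be admitted in Theorem~\ref{t:countable}.

\begin{example}\label{ex:aff}
Suppose that $\aff C_{f_0,g_0}$ is not closed. Then there is a pair $(f,g)$ such
that $\aff C_{f,g}=\aff C_{f_0,g_0}$ and $\ran M_{f,g}$ contains no three
collinear points.
\end{example}
\begin{proof}
After a translation we are in the setting of Lemma~\ref{l:u}. Let $\mu$ be the
Minkowski gauge of $K-K$. Then $\nu=(\mu^2+\norm{\cdot}^2)^{1/2}$ is a strictly
convex norm on $W$. Its unit ball is closed in $X$ and lies in $K-K$. Let
$\varphi$ equal $u$ on this ball and $+\infty$ elsewhere, so that
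$\varphi\in\Gamma_0(X)$ and $\aff\dom\varphi=W$. A subgradient at a point $y$
with $\nu(y)<1$ would represent $u$ on all of $W$, which is impossible. Hence
$\dom\partial\varphi\subseteq\{\nu=1\}$, and we apply Lemma~\ref{l:reduce}(i).
\end{proof}

Ranges without segments also occur for feasibility problems. By a theorem of
von Neumann (see \cite[Theorem~3.6]{FW}), a nonclosed operator range in $\ell^2$
meets some unitary image of itself only at $0$. So operators as in the next
example exist.

\begin{example}
Let $L_1$ and $L_2$ be injective compact self-adjoint operators on $X=\ell^2$
with $\ran L_1\cap\ran L_2=\{0\}$. Set $U=L_1(\ball(0;1))$,
$V=L_2(\ball(0;1))$ and $(A,B)=(N_U,N_V)$. Then $D\cap R=U-V$ is compact and
convex, but $\ran M$ contains no segment.
\end{example}
\begin{proof}
Since $U$ and $V$ are compact, $R=X$. If $a^*\in N_U(a)\smallsetminus\{0\}$, then
$a=L_1^2a^*/\norm{L_1a^*}$. So $a$ is a nonzero extreme point of $U$ and
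$N_U(a)=\RR_+a^*$. The same holds for $V$.

Suppose that $(w_t)_{t\in[0,1]}$ is an affinely parametrized segment in
$\ran M$, and write $w_t=a_t-b_t$ as in \eqref{e:range}. Since the sum
$\ran L_1+\ran L_2$ is direct, $a_t$ and $b_t$ are affine in $t$. Assume that
$a_t$ is not constant; the other case is symmetric. For $0<t<1$ we have
$N_U(a_t)=\{0\}$, and hence $w_t\in N_V(b_t)$. Some such $w_t$ is nonzero, so
$b_t$ is a constant $b\neq0$ and all $w_t$ lie on the ray $N_V(b)$. They are
therefore multiples of $w_1-w_0=a_1-a_0$. Thus
$b=a_t-w_t\in\ran L_1\cap\ran L_2$, a contradiction.
\end{proof}

\section{Linearly independent ranges}\label{s:4}

We now remove all linear relations from the range. A sequence is
\emph{independent modulo} a linear subspace $W$ if its image in $X/W$ is linearly
independent. For $W=\{0\}$, the idea of the next lemma goes back to Erd\H{o}s
and Straus \cite{ES}; see also \cite{KLMW}.

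\begin{lemma}\label{l:weights}
Let $W$ be a linear subspace of $X$ that is an $F_\sigma$ set, and let
$(e_n)_{n\ge1}$ be bounded and independent modulo $W$. Then there are $p_n>0$
with $\sum_np_n\le1$ such that
\begin{equation}
(\forall t\in\ell^\infty)\qquad\textstyle\sum_nt_np_ne_n\in W\ \Rightarrow\ t=0.
\end{equation}
\end{lemma}
\begin{proof}
Write $W$ as an increasing union of nonempty closed sets $F_n$, and set
$p_1=\frac12$. Given $p_1,\dots,p_n$, the compact set
$S_n=\menge{\sum_{k\le n}t_kp_ke_k}{\frac1n\le\max_{k\le n}|t_k|\le1}$ misses
$W$, so it has distance $\delta_n>0$ from $F_n$. Choose
$p_{n+1}\in\left]0,2^{-n-1}\right]$ with
$p_{n+1}\norm{e_{n+1}}\le2^{-n-1}\min_{k\le n}\delta_k$. Then
$\sum_{k>n}p_k\norm{e_k}<\delta_n$ for every $n$. Suppose that
$\norm{t}_\infty=1$ and $\sum_kt_kp_ke_k\in W$. For large $n$, this sum lies in
$F_n$ and its $n$th partial sum lies in $S_n$. Their distance is less than
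$\delta_n$, which is impossible.
\end{proof}

\begin{lemma}\label{l:exp}
Let $(c_n)_{n\ge1}$ be dense in a convex set $K$. Let $x_1,\dots,x_m\in X$
satisfy $x_i-x_j\notin(K-K)^\perp$ for $i\neq j$. If
$\sum_i\mu_i\exp\scal{x_i}{c_n}=0$ for all $n$, then $\mu_1=\dots=\mu_m=0$.
\end{lemma}
\begin{proof}
By continuity, the identity holds on $K$. The linear space $\RR_+(K-K)$ is not a
finite union of proper subspaces. So there are $c,c'\in K$ for which the numbers
$\scal{x_i}{c'-c}$ are distinct. Restrict the identity to $[c,c']$ and use the
linear independence of real exponentials with distinct exponents.
\end{proof}

\begin{theorem}[prescribed closure]\label{t:indep}
Let $Z$ be a separable infinite-dimensional closed convex subset of $X$. Then
there exist $f,g\in\Gamma_0(X)$ such that $\ran M_{f,g}$ is a linearly
independent dense subset of $Z$. If $Z$ is compact, then one can also arrange
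that $C_{f,g}=Z$.
\end{theorem}
\begin{proof}
\textsc{Step 1:} \emph{A locally polyhedral function.}
Let $(Z_n)_{n\ge1}$ be an increasing sequence of nonempty polytopes in $Z$ with
dense union. If $Z$ is compact, choose them so that
$Z\subseteq Z_n+\ball(0;n^{-2})$ and set $\beta_n=1/n$. Otherwise set
$\beta_n=-n(1+\max_{z\in Z_n}\norm{z})$. Define
\[
h_0=\sup_{n\ge1}(\sigma_{Z_n}+\beta_n).
\]
On $\ball(0;r)$ only finitely many terms matter. In the noncompact case, the
$n$th term is at most $-n$ there once $n\ge r$. In the compact case, fix
$m\ge2r$; the $m$th term is at least $\sigma_Z+1/(2m)$ there, so it dominates all
terms with $n\ge2m$. Consequently,
\[
\ran\partial h_0\subseteq W:=\lspan\textstyle\bigcup_nZ_n.
\]
The space $W$ has countable dimension, so it is an $F_\sigma$ set. Since
$\sigma_{Z_n}+\beta_n\le h_0\le\sigma_Z+1$, we have
$\bigcup_nZ_n\subseteq\dom h_0^*\subseteq Z$. In the compact case also
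$h_0\ge\sigma_Z$, so $\dom h_0^*=Z$.

\textsc{Step 2:} \emph{The perturbation.}
Set $\varphi_1=h_0^*+\frac12\norm{\cdot}^2$ and $h_1=\varphi_1^*$. Then $h_1$ is
differentiable and $\nabla h_1=\Prox_{h_0^*}$ takes its values in
$\ran\partial h_0\subseteq W$. Let $\gamma=1+\min\varphi_1$ and
$K=\{\varphi_1\le\gamma\}$. This set is closed, bounded and convex, and
$\dom\varphi_1\subseteq\aff K$.

Let $F$ be a finite-dimensional subspace. Then $K\not\subseteq W+F$. Otherwise,
by Baire's theorem, a nonempty relatively open subset of $K$ would be
finite-dimensional, and so would be $K$ and $Z$. By convexity,
$K\smallsetminus(W+F)$ is dense in $K$. We can therefore choose inductively a
dense sequence $(c_n)_{n\ge1}$ in $K$ that is independent modulo $W$. Take
weights $p_n$ from Lemma~\ref{l:weights} and set
\begin{equation}
f=\ln\Big(\exp h_1+\sum_np_n\exp\scal{\cdot}{c_n}\Big),\qquad g=0.
\end{equation}
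The function $f$ is differentiable, and it is convex by H\"older's inequality.
Since $\scal{\cdot}{c_n}\le h_1+\gamma$, we have
$h_1\le f\le h_1+\ln(1+e^\gamma)$. Hence $C_{f,g}=\dom f^*=\dom h_0^*$. By
Lemma~\ref{l:reduce}(i) and \eqref{e:closure}, $\ran M_{f,g}=\ran\nabla f$ is a
dense subset of $Z$.

\textsc{Step 3:} \emph{Independence.}
For every $x\in X$,
\begin{equation}\label{e:grad}
\nabla f(x)\in W+e^{-f(x)}\sum_np_n\exp\scal{x}{c_n}\,c_n.
\end{equation}
Suppose that $\nabla f(x_1),\dots,\nabla f(x_m)$ are distinct and that
$\sum_i\lambda_i\nabla f(x_i)=0$. By \eqref{e:grad} and Lemma~\ref{l:weights},
$\sum_i\lambda_ie^{-f(x_i)}\exp\scal{x_i}{c_n}=0$ for all $n$. If
$v\in(K-K)^\perp$, then $\scal{v}{\cdot}$ is constant on $\dom f^*$, and so
$\nabla f(\cdot+v)=\nabla f$. Hence $x_i-x_j\notin(K-K)^\perp$ for $i\neq j$, and
Lemma~\ref{l:exp} gives $\lambda_1=\dots=\lambda_m=0$.
\end{proof}

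In Theorem~\ref{t:indep} the range of $\partial f$ is already irregular. In our
last result, all four domains and ranges are closed linear subspaces, so the
irregularity comes from combining the two operators. In finite dimensions such
data force $\ran M=D\cap R$ for $3^*$ monotone operators
\cite[Corollary~5.5]{BHM}. The same equality holds in every Hilbert space for
the normal cones of two closed subspaces \cite[Example~2.3]{Moursi}.

\begin{theorem}[two subspaces]\label{t:subspaces}
Suppose that $X$ is separable, and let $U$ and $V$ be closed linear subspaces of
$X$. Consider the condition
\begin{equation}\label{e:four}
(\dom A,\dom B,\ran A,\ran B)=(U,V,X,X),
\end{equation}
under which $D\cap R=U+V$.
\begin{enumerate}
\item If $U+V$ is closed, then $\ran M=U+V$ whenever $A$ and $B$ are $3^*$
monotone and satisfy \eqref{e:four}.
\item If $U+V$ is not closed, then there are subdifferential operators $A$ and
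$B$ satisfying \eqref{e:four} such that $\ran M$ is a linearly independent dense
subset of $U+V$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): Apply Proposition~\ref{p:sri} with $C=U+V$.

(ii): Set $W=(U\cap V)+P_V(U^\perp)\subseteq V$. This sum is orthogonal. The
space $W$ is the range of a bounded operator defined on a Hilbert space, so it
is a countable union of weakly compact sets. We claim that
\begin{equation}\label{e:codim}
P_V(U)\not\subseteq W+F\quad\text{for every finite-dimensional subspace
$F\subseteq V$.}
\end{equation}
Otherwise $V=P_V(U)+P_V(U^\perp)=W+F$. An operator range of finite codimension
in $V$ is closed, so $W$ would be closed. Then so would be
$P_V(U^\perp)=W\cap(U\cap V)^\perp$ and its preimage $U^\perp+V^\perp$ under
$P_V$. But $U^\perp+V^\perp$ is closed only if $U+V$ is (see
\cite[Corollary~15.35]{BC}). This proves \eqref{e:codim}.

By \eqref{e:codim}, $\menge{c\in U}{P_Vc\in W+F}$ and $W+F$ are proper subspaces
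of $U$ and $V$ respectively, so their complements there are dense. Choosing terms
alternately, we find sequences $(c_n)_{n\ge1}$ dense in $U\cap\ball(0;\frac12)$
and $(d_n)_{n\ge1}$ dense in $V\cap\ball(0;\frac12)$ such that
$P_Vc_1,d_1,P_Vc_2,d_2,\dots$ is independent modulo $W$. Let
$p_1,p_1',p_2,p_2',\dots$ be the weights from Lemma~\ref{l:weights}, and set
\[
Gx=\frac{\sum_np_n\exp\scal{x}{c_n}\,c_n}{\sum_np_n\exp\scal{x}{c_n}},\qquad
Hx=\frac{\sum_np_n'\exp\scal{x}{d_n}\,d_n}{\sum_np_n'\exp\scal{x}{d_n}}.
\]
The map $G=P_UGP_U$ is the gradient of the convex function
$\ln\sum_np_n\exp\scal{\cdot}{c_n}$. Its derivative is the covariance operator of
a probability measure on $\ball(0;\frac12)$, so $G$ is $\frac14$-Lipschitz. The
same applies to $H=P_VHP_V$. A nonexpansive gradient of a convex function is a
proximal mapping \cite{Moreau}. Hence there are subdifferential operators $A$
and $B$ with
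\begin{equation}
J_A=\tfrac12P_U+G\qquad\text{and}\qquad J_B=\tfrac12P_V+H.
\end{equation}
Fact~\ref{f:mono}, applied in $U$, gives $\dom A=\ran J_A=U$. Since $J_A$ is a
Banach contraction, $\ran A=\ran(\Id-J_A)=X$. The same arguments apply to $B$.
So \eqref{e:four} holds, and $\ran M$ is dense in $U+V$ by \eqref{e:closure}.
Moreover, $R_A=2G-P_{U^\perp}$, whence
\begin{equation}\label{e:modW}
P_VR_Ax\in2P_VGx+W\qquad\text{and}\qquad J_BR_Ax\in P_VGx+HR_Ax+W.
\end{equation}

We next show that
\begin{equation}\label{e:inj}
P_VR_Ax=P_VR_Ax'\quad\Rightarrow\quad Mx=Mx'.
\end{equation}
By \eqref{e:modW}, the hypothesis gives $P_V(Gx-Gx')\in W$. By
Lemma~\ref{l:weights}, the sequences $(\exp\scal{x}{c_n})_{n\ge1}$ and
$(\exp\scal{x'}{c_n})_{n\ge1}$ are proportional. Lemma~\ref{l:exp} then forces
$P_Ux=P_Ux'$. Since $J_A=J_AP_U$ and $J_B=J_BP_V$, we obtain \eqref{e:inj}.

Finally, suppose that $Mx_1,\dots,Mx_m$ are distinct and that
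$\sum_i\lambda_iMx_i=0$. Then
\[
\textstyle\sum_i\lambda_iJ_BR_Ax_i=\sum_i\lambda_iJ_Ax_i\in U\cap V\subseteq W.
\]
By \eqref{e:modW}, $\sum_i\lambda_i(P_VGx_i+HR_Ax_i)\in W$. By
Lemma~\ref{l:weights}, the coefficient of each $d_n$ vanishes. That is,
\[
(\forall n\ge1)\qquad
\sum_i\frac{\lambda_i}{\sum_kp_k'\exp\scal{R_Ax_i}{d_k}}\,\exp\scal{R_Ax_i}{d_n}=0.
\]
The vectors $P_VR_Ax_i$ are distinct by \eqref{e:inj}, so Lemma~\ref{l:exp} gives
$\lambda_1=\dots=\lambda_m=0$.
\end{proof}

\begin{remark}
Theorem~\ref{t:dichotomy} settles near convexity for every set $C_{f,g}$. Linear
independence is a stronger conclusion, and Theorem~\ref{t:countable} rules it
out when $C_{f,g}$ has a closed affine hull and more than one point. We have
obtained it for every infinite-dimensional compact convex set and, in separable
spaces, for every nonclosed sum of two closed subspaces. We leave open whether
it is possible for every separable $C_{f,g}$ whose affine hull is not closed.
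\end{remark}

\end{document}
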